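# Convergence of Collocation with the Empirical Covariance Function

Claude

*Autonomous unpublished manuscript*

**Summary.** — Let $T$ be harmonic outside a sphere, with square integrable boundary values and non-vanishing degree variances. Let $\hat T$ be computed from exact data by collocation with the empirical covariance function of $T$ itself. It is proved that $\hat T$ converges to $T$, uniformly outside every larger sphere, when potential values or gravity anomalies become dense on a Lipschitz surface lying strictly above the sphere. The data are not smoothed, and no model is assumed for the degree variances.

The remaining hypotheses concern the network alone. It must have a bounded number of stations on each line through the centre, and it must satisfy an arithmetic condition. This holds for geographic grids, and whenever the number of stations and the number of digits of their Cartesian coordinates grow polynomially in the inverse mesh. The arithmetic condition cannot be dropped.

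For potential values on geographic grids of mesh $\varepsilon$, two thresholds are found. The least height of the grid which gives convergence for every $T$ is of the order $\varepsilon\log(1/\varepsilon)$. On the sphere itself there is convergence for every potential of a Gevrey class, and divergence for some infinitely differentiable ones.

## 0. — INTRODUCTION

Collocation approximates the anomalous potential $T$ by the function of least norm, in a reproducing kernel Hilbert space, which agrees with finitely many observations, cf. Krarup (1969). If $T$ belongs to the space and the observations form a complete sequence, the approximations converge, see Moritz (1976) and Tscherning (1978). The principle of minimum mean square error, however, selects one particular kernel, the empirical covariance function of $T$. Tscherning (1977) observed that $T$ never belongs to the corresponding space.

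Sansò and Tscherning (1980) asked whether the method converges nevertheless. They proved convergence in the mean over all rotations of $T$, and hence for smoothed potentials. They left open the case of $T$ itself, in particular for data on a grid and for the norm of a larger space $H_K$.

Later results change the question in one way or another. Krarup (1981) works with a hybrid norm. Sansò and Venuti (2011) prove convergence for potentials which can be continued down to a Bjerhammar sphere, within the stochastic interpretation of the method. A stochastic statement does not decide what happens to a prescribed function, a point examined for kriging by Vazquez and Bect (2010). Deterministic estimates for functions outside the space are due to Narcowich, Sun, Ward and Wendland (2007). They require the spectrum of the kernel to follow a power law, and they depend on the mesh ratio. For the empirical covariance function the first requirement is an assumption on the unknown potential.

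We prove here a convergence theorem for the individual potential, whatever the decay of its degree variances. After the preparations of sections 1 and 2, we show in section 3 that, for stations above the sphere, the true error exceeds the mean square error by at most a polynomial factor. This factor depends on the logarithm of the mean square error and on an arithmetic invariant of the network. The convergence theorems follow in section 4, the main one being theorem (4.I). Section 5 shows that the conditions on arithmetic, on height and, for boundary data, on smoothness correspond to actual failures of the method.

Three known ideas enter the proofs. The solution of a finite weighted least squares problem is bounded independently of the weights (Stewart (1989), Todd (1990)), and for rational data the bound is controlled by their length (Vavasis and Ye (1996), who also order the equations by weight). High powers of coprime polynomials are independent, by a Wronskian argument as in Newman and Slater (1979). We use this to pass from finitely many equations to the infinitely many which occur here. Finally, the mean square error is estimated by the norming sets of Jetter, Stöckler and Ward (1999).

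## 1. — POTENTIALS, NETWORKS AND ERRORS

a) — Let $\sigma$ be the unit sphere and $H_n$ the space of exterior solid spherical harmonics of degree $n$. For a finite set $S$ of degrees, $H_S$ is the sum of the $H_n$, $n\in S$. The norm $\|u\|$ is the root mean square of $u$ on $\sigma$, and $u_n$ is the component of $u$ in $H_n$. A *potential* is a function

$$T=\sum_{n\ge2}T_n,\qquad \sigma_n=\|T_n\|>0,\qquad \sum\sigma_n^2<\infty .$$

With orthonormal bases $\{u_{nk}\}$ of the $H_n$, its empirical covariance function is

$$C(P,Q)=\sum_{n,k}\frac{\sigma_n^2}{2n+1}\,u_{nk}(P)\,u_{nk}(Q).$$

A rotation invariant kernel $K$ with coefficients $k_n>0$ defines the space $H_K$ with $\|u\|_K^2=\sum\|u_n\|^2/k_n$. In particular $\|u\|_C^2=\sum(2n+1)\|u_n\|^2/\sigma_n^2$, so that $\|T\|_C=\infty$. As factors in inequalities, $C$ and $c$ denote positive constants which may change from line to line.

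b) — An *observation* at the *station* $x$, where $1\le|x|\le R$, is a functional

$$Lu=\sum_{|\alpha|\le2}c_\alpha\,\partial^\alpha u(x),\qquad |c_\alpha|\le1 .$$

This covers values, gravity components and gradiometric data. The gravity anomaly $-(x\cdot\nabla u+2u)/|x|$ is represented by $x\cdot\nabla u+2u$ divided by a fixed integer, since scaling an observation does not change the solution. On $\sigma$ itself we shall only observe values of smooth potentials.

A *network* $X$ is a list $L_1,\dots,L_N$ of observations. For $\lambda\in\mathbb R^N$ we write $L_\lambda=\sum\lambda_iL_i$, and $|\lambda|$ is the Euclidean norm.

An *$\varepsilon$-grid* of a surface is a finite subset which comes within distance $\varepsilon$ of every point of the surface. The *geographic grid* $X_J(\rho)$ is the network of the $2J^2$ values at radius $\rho$, colatitudes $\theta_i=(i-\frac12)\pi/J$ and longitudes $\psi_k=k\pi/J$, where $1\le i\le J$ and $0\le k<2J$. For $J=2,6,18,\dots$ these grids are nested.

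c) — For a functional $\xi$, let $|\xi|_n$ be the norm of its restriction to $H_n$, and put $\langle\xi\rangle_n=|\xi|_n/\sqrt{2n+1}$. For the evaluation at $x$, the addition theorem gives $\langle\xi\rangle_n=|x|^{-n-1}$. The mean square of $\xi$ over all rotations of $T$ is

$$Q(\xi)=\sum\sigma_n^2\langle\xi\rangle_n^2 .$$

To estimate a functional $\ell$ of the potential, collocation chooses $\lambda$ so that $Q(\ell-L_\lambda)$ is least, and sets $\ell(\hat T)=L_\lambda T$. We call $\xi=\ell-L_\lambda$ the *error functional*. The mean square error is $E^2=E(\ell)^2=Q(\xi)$. With $e_n=\sigma_n\langle\xi\rangle_n$ we have

$$|\ell(T-\hat T)|=|\xi(T)|\le\sum\sqrt{2n+1}\,e_n,\qquad \sum e_n^2=E^2. \tag{1.1}$$

The degrees $n\le M$ contribute at most $(M+1)E$ to the first sum. The question is therefore whether an appreciable part of $E$ can be located at extremely high degrees.

## 2. — TWO ALGEBRAIC PROPERTIES OF A NETWORK

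a) — For a finite set $S$ of degrees, let $\gamma(S)$ be the least positive singular value of the map $\lambda\mapsto L_\lambda|_{H_S}$, with $\gamma(S)=\infty$ if the map is zero. The *complexity* $\kappa=\kappa(X)$ is the least number $\kappa\ge N+1$ such that

$$\gamma(S)\ge\exp(-\kappa\mu^2),\qquad \mu=\max S, \tag{2.1}$$

for every $S$. If there is none, $\kappa=\infty$. The complexity does not depend on $T$.

We shall use the null vectors $\zeta(t)=(1-t^2,\ i(1+t^2),\ 2t)$, $t\in\mathbb C$, and the classical fact that the functions

$$v_{n,t}(x)=(x\cdot\zeta(t))^n\,|x|^{-2n-1}$$

span the complexification of $H_n$.

**lemma 1** — *The following bounds hold with $C$ depending only on $R$.*

*I - Let $V\ge2$, and let $q\le V$ be a positive integer. Suppose that $q$ times each Cartesian coordinate of a station, and $q$ times each coefficient $c_\alpha$, is an algebraic integer of one number field of degree $D$, with all conjugates of modulus at most $V$. Then $\kappa\le CDN^2\log V$.*

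*II - Suppose that values or gravity anomalies are observed, and that the coordinates of the stations are independent, each uniform on an interval of length $\delta\le1$. Then $\kappa\le CN^2\log(2/\delta)$ with probability at least $1-2^{-N}$.*

*Proof.* Take the real and imaginary parts of the coefficients of $v_{n,t}$ as a polynomial in $t$. They span $H_n$. Each has the form $p(x)|x|^{-2n-1}$, where $p$ has integer coefficients whose moduli sum to at most $6^n$.

Form the matrix $\mathsf M=(L_iu)$, with one row for each such function $u$ of degree in $S$ and one column for each observation. Its kernel is that of $\lambda\mapsto L_\lambda|_{H_S}$. Moreover

$$|\mathsf M\lambda|\le C^\mu\,\|L_\lambda|_{H_S}\|,\qquad \|\mathsf M\|\le NC^\mu .$$

Multiply column $i$ by $|x_i|^{2\mu+5}$. The entries become integer polynomials in the coordinates and the $c_\alpha$, of degree at most $C\mu$ and with coefficient sum at most $C^\mu$. Each minor becomes an integer polynomial $F$ of degree at most $CN\mu$ and with coefficient sum at most $N!\,C^{N\mu}$.

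The product of the positive singular values of $\mathsf M$ is at least the modulus of any minor whose order is the rank. Taking a non-zero minor of this order, we get

$$\gamma(S)\ge|F|\,(NC^\mu)^{-N}. \tag{2.2}$$

In case I, the value of $q^{\deg F}F$ is a non-zero algebraic integer whose conjugates are bounded by $N!\,(CV)^{CN\mu}$. Its norm has modulus at least 1, so $|F|\ge[N!\,(CV)^{CN\mu}]^{-D}$. This is Liouville's inequality, and with (2.2) it proves I.

In case II, after multiplication by an integer at most $C^N$, $F$ is an integer polynomial in the coordinates alone. If it is not identically zero, then for $0<s\le1$ we have $|F|\ge s^{\deg F}$ except with probability $2s\deg F/\delta$. To see this, factor $F$ in its last variable, exclude the points within $s$ of a root, and repeat with the leading coefficient. For each $\mu$ at most $(C\mu^2)^N$ minors occur. With $s=\delta\mu^{-C'N}$ and $C'$ large, the exceptional probabilities add up, over all $\mu\ge2$, to at most $2^{-N}$. Now (2.2) proves II, q.e.d.

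Thus values or gravity anomalies at stations whose coordinates have $b\ge1$ decimals satisfy $\kappa\le CN^2b$.

If all observations are values on a sphere $|x|=\rho$, radial projection onto $\sigma$ changes $\gamma(S)$ by a factor at most $\rho^{\mu+1}$, and $\kappa$ by at most a constant. The grid $X_J(1)$ satisfies I with $q=V=4$ in the field $\mathbb Q(e^{i\pi/2J})$. Hence

$$\kappa(X_J(\rho))\le CJ^5,\qquad 1\le\rho\le R. \tag{2.3}$$

b) — The second property requires no arithmetic and no separation of the stations.

**lemma 2** — *Suppose that no line through the centre contains more than $m$ stations. If $L_\lambda$ vanishes on $H_n$ for $3m$ degrees $n>N^2$ of equal parity, it vanishes on $H_n$ for all $n$ of that parity.*

*Proof.* After a rotation no station lies on the third axis. For each line containing stations, choose a unit vector $e$ on it and put $q_e(t)=e\cdot\zeta(t)$, a polynomial of degree 2. We have $q_e(t)=0$ only if $e$ is parallel to $\operatorname{Re}\zeta(t)\times\operatorname{Im}\zeta(t)\neq0$. The $q_e$ are therefore pairwise coprime.

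Apply to $v_{n,t}$ the part of $L_\lambda$ carried by the line $e$, and call the result $F_{e,n}(t)$. It is a polynomial of degree at most $2n$. If the stations on the line are $s_je$, differentiation gives

$$F_{e,n}(t)=q_e(t)^{n-2}\sum_j s_j^{-n}R_j(n,t), \tag{2.4}$$

where the $R_j$ are polynomials in $n$ and $t$, of degree at most 2 in $n$.

Let $n>N^2$ and $\sum_eF_{e,n}=0$. We claim that each term vanishes. Otherwise take a minimal linearly dependent family of non-zero terms, with $d+1\le N$ members. Any $d$ of them form a basis of the same space. Their Wronskians are therefore proportional to one non-zero polynomial, of degree at most $2nd$. By (2.4) it is divisible by $q_e^{\,n-d-1}$ for each of the $d+1$ lines. Hence $2(d+1)(n-d-1)\le2nd$, that is $n\le(d+1)^2\le N^2$, a contradiction.

Now fix $e$, and fix $t$ with $q_e(t)\ne0$. For $n$ of the given parity, the sum in (2.4) equals $\sum_j\pm|s_j|^{-n}R_j(n,t)$ with fixed signs. By Rolle's theorem, its real and imaginary parts have fewer than $3m$ real zeros $n$ unless they vanish identically. So $F_{e,n}=0$ for all $n$ of this parity, q.e.d.

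## 3. — THE TRUE ERROR AND THE MEAN SQUARE ERROR

a) — Collocation is a weighted least squares problem for $\lambda$, with one group of equations for each degree. We first study such a problem with arbitrary weights.

Let $\mathcal N$ be a set of degrees and $0<\omega\le1$. Put

$$[\xi]_n=\omega^{-n}|\xi|_n,\qquad \beta(\xi)^2=\sum_{n\in\mathcal N}[\xi]_n^2 .$$

Assume that $\beta(\ell)\le1$, and that $\beta(L_\lambda)\le B|\lambda|$ for all $\lambda$, where $B\ge1$. Let $w_n>0$ be weights, tending to zero if $\mathcal N$ is infinite. Fix a $\lambda$ which minimizes $\sum_{\mathcal N}w_n[\ell-L_\lambda]_n^2$, and put $\xi=\ell-L_\lambda$.

Arrange $\mathcal N$ as $n(1),n(2),\dots$ in order of non-increasing weight. Let $Z_j$ be the space of vectors $z$ for which $L_z$ vanishes on $H_{n(1)},\dots,H_{n(j)}$, with $Z_0=\mathbb R^N$. Call $j$ a *jump* if $Z_j\ne Z_{j-1}$. There are at most $N$ jumps.

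Let $\lambda^j$ be the orthogonal projection of $\lambda$ on $Z_j^\perp$, and put

$$a_j=1+B|\lambda^j|,\qquad \mu_j=\max\big(\{N^2\}\cup\{n(i): i\le j,\ i\text{ a jump}\}\big).$$

Both sequences are non-decreasing, and $a_0=1$.

**lemma 3** — *We have*

$$\sum_{i>j}w_{n(i)}[\xi]_{n(i)}^2\le w_{n(j+1)}\,a_j^2, \tag{3.1}$$

$$\log a_j\le N\big(\log(3BN)+\kappa\mu_j^2\big). \tag{3.2}$$

*Proof.* Replacing $\lambda$ by $\lambda^j$ leaves the first $j$ terms of the minimized sum unchanged, so it cannot decrease the rest. After the replacement the rest is at most $w_{n(j+1)}\,\beta(\ell-L_{\lambda^j})^2$. This proves (3.1), and in particular $[\xi]_{n(j+1)}\le a_j$.

If $j$ is not a jump, $a_j=a_{j-1}$. If it is, let $S$ be the set of degrees of the jumps up to $j$. The kernel of $z\mapsto L_z|_{H_S}$ is $Z_j$. For each $n\in S$,

$$|L_\lambda|_n\le[\ell]_n+[\xi]_n\le2a_{j-1}.$$

Hence $|\lambda^j|\le2\sqrt N a_{j-1}/\gamma(S)$, and $a_j\le3BN\exp(\kappa\mu_j^2)\,a_{j-1}$. Multiplying over the jumps gives (3.2), q.e.d.

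b) — Now let the stations lie in the shell $1+h\le|x|\le R$, where $0<h\le1$. We take for $\mathcal N$ all degrees $n\ge2$, and

$$\omega=(1+h/2)^{-1/2}\le e^{-h/5}.$$

A unit element of $H_n$ is bounded by $\sqrt{2n+1}\,\omega^{2n}$ on $|x|\ge1+h/2$. The Cauchy estimates for harmonic functions give $|L_i|_n\le Ch^{-2}\sqrt{2n+1}\,\omega^{2n}$, whence

$$\beta(L_i)\le Ch^{-3}. \tag{3.3}$$

So we may take $B=C\sqrt N h^{-3}$.

**Theorem (3.I).** – *Let $X$ be a network in this shell, of finite complexity $\kappa$, with at most $m$ stations on each line through the centre. For every potential with $\|T\|\le1$ and every functional with $\beta(\ell)<\infty$,*

$$|\ell(T-\hat T)|\le C\Big(\kappa+\frac1h+\log\frac{\beta(\ell)}{E(\ell)}\Big)^{A}E(\ell), \tag{3.4}$$

*where $A$ and $C$ depend only on $m$. If $E(\ell)=0$, the error is zero.*

*Proof.* The last assertion follows from (1.1). For the first, we may suppose $\beta(\ell)=1$. With

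$$w_n=\frac{\sigma_n^2\,\omega^{2n}}{2n+1}\le\omega^{2n}$$

we have $e_n^2=w_n[\xi]_n^2$. So lemma 3 applies to the collocation problem, and $E\le1$.

Fix a degree $n=n(i)$ with $e_n>0$, and put $Y=\kappa+1/h+\log(1/e_n)$. For every $j\le i$, (3.1) gives $e_n\le\omega^{n(j)}a_{j-1}$. By (3.2),

$$n(j)\le\frac5h\Big(\log\frac1{e_n}+\log a_{j-1}\Big)\le CY^3\mu_{j-1}^2,\qquad j\le i. \tag{3.5}$$

We start from $\mu_0=N^2\le Y^2$. The number $\mu_j$ can increase only at a jump of degree greater than $N^2$, and by lemma 2 there are at most $6m$ such jumps. Using (3.5) at each of those which precede $i$, and once more at $j=i$, we obtain

$$n\le C_1\Big(\kappa+\frac1h+\log\frac1{e_n}\Big)^A, \tag{3.6}$$

with $A$ and $C_1$ depending only on $m$.

Put $M=C_1\,[2(\kappa+1/h+\log(1/E))]^A$. For $n>M$, (3.6) gives

$$e_n\le E\exp\big(-\tfrac12(n/C_1)^{1/A}\big).$$

These degrees contribute at most $CE$ to (1.1), and the others at most $(M+1)E$, q.e.d.

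## 4. — CONVERGENCE THEOREMS FOR UNSMOOTHED DATA

a) — Let the Earth's surface $\sigma'$ be the boundary of a bounded Lipschitz domain containing $\sigma$ and its interior. Fix $h\in(0,1]$ and $R$ so that $\sigma'$ lies in the shell $1+h\le|x|\le R$.

**Theorem (4.I).** – *Let $X$ be a network in this shell, with at most $m$ stations on each line through the centre. Suppose that it includes the values at all nodes of an $\varepsilon$-grid of $\sigma'$, or the gravity anomalies at all these nodes.*

*I - For $r>1$, small $\varepsilon$ and every potential $T$,*

$$\sup_{|x|\ge r}|T-\hat T|\le C\,\|T\|\,\kappa^{A+3}\exp(-c/\sqrt\varepsilon), \tag{4.1}$$

*where $C$ and $c$ depend only on $\sigma',h,R,m,r$. Hence any sequence of such networks with $\varepsilon\to0$ and $\log\kappa=o(1/\sqrt\varepsilon)$ gives convergence for every potential. If $\sigma'$ is a sphere concentric with $\sigma$, both statements hold with $\varepsilon$ in place of $\sqrt\varepsilon$.*

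*II - Suppose that $\kappa\le\varepsilon^{-a}$ along the sequence, and that $e^{-bn}\le k_n\le1$, for some $a,b>0$. There is a number $s=s(a,m)$ such that $\hat T\to T$ strongly in $H_K$ whenever $\sigma_n^2=O(n^{-2s}k_n)$.*

*Proof.* We may suppose $\|T\|\le1$. Let $R_0$ be the greatest value of $|x|$ on $\sigma'$.

The inversion $x^*=x/|x|^2$ maps the closed exterior of $\sigma'$, including infinity, onto a compact set $G$ with Lipschitz boundary. This set contains the ball of radius $1/R_0$. If $u$ has degree at most $n$, then $|x|u(x)=p(x^*)$ for a harmonic polynomial $p$ of degree at most $n$.

Markov's inequality for convex bodies (Wilhelmsen (1974)), applied to interior cones of a fixed size, gives $|\nabla p|\le Cn^2\max_G|p|$ on $G$. The maximum of $|p|$ is attained on the boundary, and nearby points of $G$ are joined in $G$ by paths of comparable length. So $\max_G|p|$ is at most twice the maximum over the inverted nodes, provided that

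$$n\le n_\varepsilon=\lfloor c/\sqrt\varepsilon\rfloor .$$

On a concentric sphere, Bernstein's inequality along great circles allows $n_\varepsilon=\lfloor c/\varepsilon\rfloor$.

For $u$ of degree at most $n_\varepsilon$, it follows that

$$\|u_\nu\|\le CR_0^\nu\max_i|L_iu| .$$

For gravity anomalies the same inequality results by applying the argument to $-(x\cdot\nabla u+2u)=\sum(n-1)u_n$.

Let $\ell$ be the scalar product with a unit element of $H_\nu$. Then $\beta(\ell)=\omega^{-\nu}\le e^\nu$, and the choice $\lambda=0$ shows that $E(\ell)\le\sigma_\nu$. If $\nu\le n_\varepsilon$, the Hahn–Banach theorem gives a $\lambda$ with $\sum|\lambda_i|\le CR_0^\nu$ and $L_\lambda=\ell$ up to degree $n_\varepsilon$. By (3.3), $E(\ell)\le Ch^{-3}R_0^\nu\,\omega^{n_\varepsilon}$. Therefore

$$E(\ell)\le Ch^{-3}e^{-hn_\varepsilon/10}\qquad\text{for }\nu\le\nu_0=\frac{h\,n_\varepsilon}{10\log R_0},$$

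where $\nu_0\le n_\varepsilon$ because $R_0\ge1+h$.

The function $y\,(Y+\log(1/y))^A$ increases on $(0,1]$ when $Y\ge A$. So in (3.4) we may replace $\log\beta(\ell)$ by $\nu$, and then $E$ by any upper bound not exceeding 1. Taking the supremum over $\ell$, we find

$$\|(T-\hat T)_\nu\|\le C(\kappa n_\varepsilon/h)^{A+3}e^{-hn_\varepsilon/10},\qquad \nu\le\nu_0, \tag{4.2}$$

and, for every $\nu$,

$$\|(T-\hat T)_\nu\|\le C\big(\kappa+1/h+\nu+\log(1/y)\big)^Ay,\qquad \sigma_\nu\le y\le1. \tag{4.3}$$

Multiply by $\sqrt{2\nu+1}\,r^{-\nu-1}$ and sum, using (4.3) with $y=1$ for $\nu>\nu_0$. This gives

$$\sup_{|x|\ge r}|T-\hat T|\le C(\kappa n_\varepsilon/h)^{A+3}\big(e^{-hn_\varepsilon/10}+r^{-\nu_0}\big), \tag{4.4}$$

which proves I.

For II, scale $T$ so that also $\sigma_\nu\le\nu^{-s}\sqrt{k_\nu}$, and put $\nu_1=\min(\nu_0,\ hn_\varepsilon/(10b))$. By (4.2), the degrees $\nu\le\nu_1$ contribute to $\|T-\hat T\|_K$ at most a power of $n_\varepsilon$ times $e^{-hn_\varepsilon/20}$. For $\nu>\nu_1$ we have $\kappa\le C\nu^{2a}$, and (4.3) with $y=\nu^{-s}\sqrt{k_\nu}$ gives

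$$\|(T-\hat T)_\nu\|/\sqrt{k_\nu}\le C\nu^{(2a+1)A-s}.$$

It suffices to take $s=(2a+1)A+1$, q.e.d.

REMARK 1 — By lemma 1, the bound $\kappa\le\varepsilon^{-a}$ holds for values and gravity anomalies whenever the number of stations and the number of decimals of their coordinates are polynomial in $1/\varepsilon$. The stations may be strongly clustered. The error in I then decreases faster than every power of $\varepsilon$, also between $\sigma$ and $\sigma'$.

b) — We now let the data approach $\sigma$, and finally lie on it. To measure smoothness we use a *gauge*. This is an increasing function $\Phi\ge1$ on $[1,\infty)$ such that $\log\Phi(t)/\log t$ is non-decreasing for large $t$ and tends to infinity. A gauge grows faster than every power, and $\Phi(t^a)\ge\Phi(t)^a$ for $a\ge1$ and large $t$.

**Theorem (4.II).** – *I - There is an absolute constant $C_0$ with the following property. If $C_0(\log J)/J\le h_J\le1$, the solutions computed from $X_J(1+h_J)$ converge to $T$, uniformly on $|x|\ge r$, for every potential $T$ and every $r>1$.*

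*II - Let $\Phi$ be a gauge with $\Phi(\Phi(t))\ge\exp(t^{100})$ for large $t$. For every potential with $\sigma_n=O(1/\Phi(n))$, the solutions computed from the boundary grids $X_J(1)$ converge to $T$ uniformly on $|x|\ge1$.*

*Proof.* For spheres of radius $1+h\le2$, the constant in (4.4) does not depend on $h$. We have $m=2$, $n_\varepsilon=\lfloor cJ\rfloor$ and $\nu_0\ge n_\varepsilon/10$. So I follows from (4.4) and (2.3).

For II, let $\ell$ be the evaluation at a point $P$ with $|P|\ge1$, so that $\langle\ell\rangle_n\le1$. We first show that, whatever the degree variances,

$$|\lambda|\le\exp(CJ^{19}). \tag{4.5}$$

The grid is invariant under $x\mapsto-x$. Even vectors $\lambda$ act only on even degrees, and odd vectors only on odd degrees. The minimum problem thus splits in two, and we consider one parity.

The addition theorem gives $\langle L_\lambda\rangle_n^2=\sum\lambda_i\lambda_jP_n(x_i\cdot x_j)$. Equal and antipodal pairs contribute $2|\lambda|^2$. For all other pairs the angle $\chi$ satisfies $\sin\chi\ge cJ^{-2}$, and $|P_n(\cos\chi)|\le(n\sin\chi)^{-1/2}$, see Szegő (1975, theorem 7.3.3). Hence, for a suitable $n_1=CJ^6$,

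$$|\lambda|^2\le\langle L_\lambda\rangle_n^2\le3|\lambda|^2,\qquad n>n_1. \tag{4.6}$$

Apply lemma 3 to the degrees $n\le n_1$ of this parity, with $\omega=1$, $B=\sqrt N(n_1+1)$ and the functional $\ell/(n_1+1)$. The last projection $\lambda^j$ is again a minimizer, and it has the right parity. By (3.2) and (2.3), the part of $Q$ with $n\le n_1$ therefore has a minimizer $\lambda'$ with $|\lambda'|\le\exp(CJ^{19})$.

The part of $Q$ with $n>n_1$ cannot be larger at $\lambda$ than at $\lambda'$. By (4.6) and the triangle inequality, $|\lambda|\le2+\sqrt3\,|\lambda'|$. This proves (4.5).

As in the preceding proof, there are coefficients with $\sum|\lambda_i|\le2$ which reproduce $\ell$ up to degree $cJ$. So $E\le3\sum_{n>cJ}\sigma_n$. For every large $M$ we also have

$$\sum_{n>M}\sqrt{2n+1}\,\sigma_n\le C\,\Phi(M)^{-1/2}.$$

Choose $M=\Phi(J^{1/5})$. Then $\Phi(cJ)\ge M^4$ and $\Phi(M)\ge\exp(J^{20})$ for large $J$. Splitting (1.1) at $M$, we obtain

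$$|T(P)-\hat T(P)|\le C(M+1)M^{-2}+\exp\big(CJ^{19}-\tfrac12J^{20}\big)\to0,$$

q.e.d.

REMARK 2 — Part II applies to $\Phi(t)=\exp(t^b)$ for each $b>0$, and so to all Gevrey classes.

## 5. — THE LIMITS OF CONVERGENCE

We shall prove the following counterpart of section 4.

**Theorem (5.I).** – *Let $J$ run through any infinite set of even positive integers.*

*I - If $0<h_J\le(\log J)/(20J)$, there is a potential for which the solutions computed from $X_J(1+h_J)$ have an unbounded coefficient of degree 2 and order 2.*

*II - Let $\Phi$ be a gauge with $\Phi(\Phi(t))\le\exp(t^{1/3})$ for large $t$. There is a potential with $\sigma_n\le1/\Phi(n)$ for which the solutions computed from $X_J(1)$ have an unbounded coefficient of degree 2 and order 2.*

*III - Let $\rho,r>1$. One can add to each $X_J(\rho)$ the value at one point of its equator, keeping $\log\kappa=O(J)$, so that $\sup_{|x|=r}|T-\hat T|$ is unbounded for some potential $T$.*

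In I and II the solutions do not converge, even weakly, in any $H_K$. Part II applies for example to $\Phi(t)=\exp((\log t)^2)$, and its potential is infinitely differentiable up to $\sigma$. By III, the condition $\log\kappa=o(1/\varepsilon)$ of theorem (4.I) for spheres cannot be weakened to $\log\kappa=O(1/\varepsilon)$.

The mechanism is the same in the three cases. A function of low degree is almost invisible at the stations, and a very small signal of high degree is mistaken for a large multiple of it.

a) — In the next two lemmas each network consists of values on a sphere $|x|=\rho\ge1$. The $\sigma_n$ are temporarily allowed to vanish, and $\xi$ is formed with any minimizer of $Q$.

**lemma 4** — *Let $S$ be a finite set of degrees less than $\mu$, with given $\sigma_n>0$, and let $\ell$ vanish on the other degrees. Let $I_1,\dots,I_p$ be disjoint sets of degrees in $[\mu,2\mu]$. Suppose that:*

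*(i) $f\in H_S$ satisfies $\|f\|_C\le1$ and $\ell(f)=a>0$;*

*(ii) for each $k$, some $f^k\in H_{I_k}$ equals $f$ at the stations and satisfies $\sum_n(2n+1)\|f^k_n\|^2\le s^2$;*

*(iii) $|\ell(u)|\le\Gamma\max_X|u|$ for all $u\in H_S$.*

*Then there are $\tau_k\in(0,s)$ such that, with $\sigma_n=\tau_k$ on $I_k$ and $\sigma_n=0$ on all remaining degrees outside $S$,*

$$\sum_k\sum_{n\in I_k}\sigma_n|\xi|_n\ge a\sqrt{\frac{p\mu}{8\log\Lambda}},\qquad \Lambda=2+\frac{3\sqrt\mu\,\Gamma s\rho^{-\mu}}a. \tag{5.1}$$

*Proof.* Put $W_k(\lambda)=\sum_{n\in I_k}\langle L_\lambda\rangle_n^2$, let $Q_S$ be the part of $Q$ with degrees in $S$, and set

$$F(\tau)=\min_\lambda\Big(Q_S(\ell-L_\lambda)+\sum_k\tau_k^2W_k(\lambda)\Big).$$

For positive $\tau_k$ the null space of the quadratic part is fixed. So $F$ is smooth, and $\partial F/\partial\tau_k=2\tau_kW_k$ at a minimizer.

By (i) and (ii),

$$a=\xi(f)+L_\lambda f^k\le Q_S(\xi)^{1/2}+sW_k^{1/2}.$$

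Hence $F\ge a^2/2$ as soon as one $\tau_k$ equals $s$.

By (iii), some $\lambda$ with $\sum|\lambda_i|\le\Gamma$ reproduces $\ell$ on $H_S$. It satisfies $\langle L_\lambda\rangle_n\le\Gamma\rho^{-\mu}$ for $n\ge\mu$. Hence $F\le a^2/4$ when all $\tau_k$ equal $s/\Lambda$.

Put $\eta=a^2/(8p\log\Lambda)$, and minimize $F(\tau)+\eta\sum_k\log(s/\tau_k)$ on $(0,s]^p$. This function tends to infinity when some $\tau_k\to0$, and its minimum is at most $3a^2/8$. The minimum is therefore interior, and there $2\tau_k^2W_k=\eta$ for every $k$. Each inner sum in (5.1) is at least $\sqrt{2\mu}\,\tau_kW_k^{1/2}=\sqrt{\mu\eta}$, q.e.d.

Call a finitely supported sequence $\sigma_n\ge0$, $n\ge2$, a *partial spectrum*. An *extension* changes only entries which were zero. We write $\sum'$ for a sum over the changed entries.

**lemma 5** — *Let networks and functionals $\ell_J$ be given, each $\ell_J$ acting on a single degree. Let $\mathcal P$ be a class of partial spectra containing zero. Suppose that every member of $\mathcal P$ has, for all large $J$, an extension in $\mathcal P$ which is positive for $2\le n\le J/2$ and satisfies*

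$${\sum}'\sigma_n^2\to0,\qquad {\sum}'\sigma_n|\xi|_n\to\infty\qquad(J\to\infty). \tag{5.2}$$

*Then $\ell_J(T-\hat T)$ is unbounded for some potential whose spectrum is a limit of successive extensions in $\mathcal P$.*

*Proof.* Make successive extensions at $J_1<J_2<\cdots$. Let $Q_k$ and $\xi_k$ be the quadratic form and the error functional at stage $k$. Choose harmonics of the new degrees, with norms $\sigma_n$, on which $\xi_k$ is greatest, and call their sum $U_k$. For $J_k$ large, $\xi_k(U_k)\ge k+1$.

Let $Q$ be the form of the final spectrum, and $\tilde\xi_k$ its error functional for the index $J_k$. The minimum properties of $\xi_k$ and $\tilde\xi_k$ give

$$Q_k(\tilde\xi_k-\xi_k)=Q_k(\tilde\xi_k)-Q_k(\xi_k)\le Q(\xi_k)-Q_k(\xi_k)\le C_k\sum_{j>k}\|U_j\|^2,$$

where $C_k$ is known at stage $k$. If the $J_k$ increase fast enough, then $\sum\|U_k\|^2<\infty$ and $\tilde\xi_k(U_k)\ge k$ for all $k$.

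Put $T=\sum\pm U_k$, with independent fair signs. The covariance function does not depend on the signs. Whatever the other signs are, one choice of the $k$-th gives $|\tilde\xi_k(T)|\ge k$. Each of these events thus has probability at least $1/2$. With probability at least $1/2$ infinitely many of them occur, q.e.d.

b) — We now exhibit an almost invisible function on the geographic grid. Let $J$ be even and large, and let $1\le\rho\le2$. Harmonic functions will be specified by their values on $|x|=\rho$. Put $J'=J-2$, $d=\lfloor J/4\rfloor$ and

$$S=\{2,\dots,2d+2\}\cup\{2J-2\}.$$

Let $\ell$ be the coefficient of the unit harmonic proportional to $\sin^2\theta\cos2\psi$. The two functions

$$g=\sin^{2J-2}\theta\,\cos2\psi,\qquad g^*=\sin^{2J-2}\theta\,\cos(2J-2)\psi$$

coincide on the grid, and $g^*\in H_{2J-2}$. We have

$$\sin^{2J'}\theta=\sum_{|j|\le J'}(-1)^jz_j\cos2j\theta,\qquad z_j=4^{-J'}\binom{2J'}{J'+j}.$$

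Let $g_0$ be $\sin^2\theta\cos2\psi$ times the part of this sum with $|j|\le d$. It contains only the degrees $2,\dots,2d+2$. Hoeffding's bound for the binomial tail gives

$$|g-g_0|\le2e^{-(d+1)^2/J'}\le2e^{-J/16}. \tag{5.3}$$

So $f_0=g_0-g^*\in H_S$ is exponentially small on the grid. On the other hand $\int_0^\pi\sin^{2J+1}\theta\,d\theta\ge cJ^{-1/2}$, so that $\ell(f_0)\ge cJ^{-1/2}$.

**lemma 6** — *Let $\sigma_n>0$ be given on $S$, and let $\|f_0\|_C\le Y$, where $1\le Y\le e^J$. Let $\mu\ge7J$ be an integer with $\mu^6\rho^{2\mu}\le e^{J/100}$. Then one can assign values $0\le\sigma_n\le e^{-J/20}$ to the degrees in $[\mu,2\mu]$, and zero to the other degrees outside $S$, so that for $X_J(\rho)$*

$$\sum_{\mu\le n\le2\mu}\sigma_n|\xi|_n\ge\frac{c\,\mu}{J^{3/2}\,Y}. \tag{5.4}$$

*Proof.* We apply lemma 4 to $f=f_0/Y$, for which $a\ge cJ^{-1/2}/Y$. For the $I_k$ we take $p=\lfloor\mu/(7J)\rfloor$ disjoint intervals of the form $[\nu-3J,\nu+3J]$. Recall that data bounded by 1 at the $\theta_i$ are interpolated by a unique combination of $\cos k\theta$, $0\le k<J$, whose coefficients are bounded by 2.

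Let us verify (ii). The Christoffel–Darboux formula gives

$$\nu(P_\nu'P_{\nu-1}-P_{\nu-1}'P_\nu)=\sum_{k<\nu}(2k+1)P_k^2\ge1 .$$

Since $|P_k'|\le k^2$, we have $|P_\nu|+|P_{\nu-1}|\ge\nu^{-3}$ on $[-1,1]$. Interpolate $P_\nu/(P_\nu^2+P_{\nu-1}^2)$ and $P_{\nu-1}/(P_\nu^2+P_{\nu-1}^2)$ at the $\cos\theta_i$ by polynomials $q_1,q_2$ of degree less than $J$. The zonal function $Z=q_1P_\nu+q_2P_{\nu-1}$ equals 1 on the grid and is bounded by $CJ\mu^3$.

The function $Z\,(g_0-g)/Y$ equals $f$ on the grid, and its degrees lie in $[\nu-3J,\nu+3J]$. By (5.3), its norm in the sense of (ii) is at most $C\mu^5\rho^{2\mu}e^{-J/16}$. So (ii) holds with $s=e^{-J/20}$.

Let us verify (iii). Take $u\in H_S$ with $\max_X|u|\le1$. On each parallel, take its discrete Fourier coefficient of $\cos2\psi$. Only the orders $2$ and $2J-2$ contribute. After division by $\sin^2\theta$ we find

$$\big|q(\cos\theta)+b_1P''_{2J-2}(\cos\theta)+b_2\sin^{2J'}\theta\big|\le2J^2\qquad\text{at all }\theta_i. \tag{5.5}$$

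Here $b_1,b_2$ are constants, and the polynomial $q$, of degree at most $2d$, determines $\ell(u)$.

The cosine expansion of the Gegenbauer polynomials (Szegő (1975, section 4.9)) gives

$$P''_{2J-2}(\cos\theta)=\sum_{|j|\le J'}y_j\cos2j\theta,\qquad y_j=3\,t_{J'+j}\,t_{J'-j},\qquad t_i=\frac{(5/2)_i}{i!}.$$

The ratio $t_{i+1}/t_i$ is strictly decreasing. So $y_j$, like $z_j$, is strictly decreasing for $j\ge0$.

At the nodes $\cos(2J-k)\theta=-\cos k\theta$. Reading off the coefficient of $\cos2j\theta$ in (5.5), and using that $J$ is even, we get

$$\big|b_1(y_j-y_{J-j})+(-1)^jb_2(z_j-z_{J-j})\big|\le2J^2,\qquad j=d+1,\ d+2 .$$

The four differences are positive multiples of $16^{-J}$, and they are at most $C^J$. Because of the alternating sign, the determinant of this system has modulus at least $C^{-J}$. Hence $|b_1|,|b_2|\le C^J$. By (5.5), $|q|\le C^J$ at the nodes, and then on $[-1,1]$. So (iii) holds with $\Gamma=C^J$.

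It follows that $\log\Lambda\le CJ$, and (5.1) gives (5.4), q.e.d.

c) — We can now prove theorem (5.I). In each case we extend a given partial spectrum so that (5.2) holds, and apply lemma 5. For large $J$, the given spectrum is supported in $[2,J/2]$.

*Part I.* Let $\mathcal P$ contain all partial spectra, and let $\rho=1+h_J$. Give the vacant degrees $n\le2d+2$ the values $\sigma_n=J^{-1/20}n^{-11/20}$, and put $\sigma_{2J-2}=J^{-1/10}$. For large $J$, the previously occupied degrees also satisfy $\sigma_n\ge J^{-1/20}n^{-11/20}$.

Regard $g,g_0,g^*$ as functions of $\theta,\psi$ on the unit sphere. Direct integration shows that $g^*$ has mean square at most $CJ^{-1/2}$, and that the surface gradient of $g$ has mean square at most $CJ^{1/2}$. By (5.3) and Bernstein's inequality, the latter bound holds for $g_0$ as well. Continuation from radius $\rho$ down to $\sigma$ multiplies these squared norms by at most $\rho^{4J}\le J^{1/5}$. Therefore

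$$\|f_0\|_C^2\le CJ^{1/5}\big(J^{1/5}J^{1/2}+J^{6/5}J^{-1/2}\big)\le CJ^{9/10}.$$

Apply lemma 6 with $Y=CJ^{0.45}$ and $\mu=\lceil J^{1.97}\rceil$, which is allowed since $\mu h_J=o(J)$. The right side of (5.4) is at least $cJ^{0.02}$, and $\sum'\sigma_n^2\le CJ^{-1/10}$. This proves I.

*Part II.* Let $\mathcal P$ consist of the partial spectra with $\sigma_n\le1/\Phi(n)$, and let $\rho=1$. Give the vacant degrees of $S$ the value $1/\Phi(2J)$. Since $|f_0|\le2$, we may take $Y=C\sqrt J\,\Phi(2J)$. Put $\mu=\lfloor\Phi(2J)^2/2\rfloor$. For large $J$,

$$2\mu\le\Phi(2\mu)\le\Phi(\Phi(4J^2))\le\exp(2J^{2/3}).$$

So lemma 6 applies, and $e^{-J/20}\le1/\Phi(2\mu)$ shows that the extension stays in $\mathcal P$. The right side of (5.4) is at least $c\,\Phi(2J)/J^2\to\infty$, while $\sum'\sigma_n^2\to0$. This proves II.

*Part III.* Put $\mu=\lceil(2r)^{2J}\rceil$, and fix an integer $k$ with $2^k\ge2\rho^2$. Add to $X_J(\rho)$ the equatorial point $x_J$ of longitude $\delta$, where $\tan(\delta/2)=2^{-k\mu}$. The coordinates of $x_J/\rho$ are rational, with denominator $4^{k\mu}+1$. Lemma 1 gives $\kappa\le CJ^5\mu$, so $\log\kappa=O(J)$.

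Now let $S=\{2,\dots,J\}$, and let $v\in H_J$ be the unit harmonic proportional to $\sin^J\theta\sin J\psi$. We claim that its multiples are the only elements of $H_S$ which vanish on $X_J(\rho)$. Discrete Fourier analysis in $\psi$ separates all the other terms. A term of positive order contains a polynomial in $\cos\theta$ of degree less than $J$, which cannot have $J$ zeros. The zonal term would be a multiple of $\cos J\theta$. This function has mean $1/(1-J^2)\ne0$ on the sphere, and degree 0 is absent. The claim follows.

Write $u\in H_S$ as $u=tv+u'$, with $u'$ orthogonal to $v$. By (2.1) and (2.3), $\|u'\|\le\exp(CJ^7)\max_X|u|$. Evaluating at $x_J$, we get

$$|t|\,|v(x_J)|\le\exp(CJ^7)\max_X|u|. \tag{5.6}$$

Let $\mathcal P$ contain all partial spectra, and give the vacant degrees of $S$ the value $1/J$. Let $\ell_J$ be $r^{-J-1}$ times the scalar product with $v$, so that $|\ell_J(u)|\le\sup_{|x|=r}|u|$. Put

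$$f=\frac v{2J^{3/2}},\qquad a=\frac{r^{-J-1}}{2J^{3/2}},\qquad y=|f(x_J)|,$$

and note that $0<y\le C\delta$. Condition (i) of lemma 4 holds, and (5.6) gives (iii) with $\Gamma=a\exp(CJ^7)/y$.

For (ii), take $p=1$, $\nu=\mu+J$, and on $|x|=\rho$

$$f^1=(-1)^{J/2}f(x_J)\,\cos J\theta\,\sin^\nu\theta\,\cos\nu(\psi-\delta).$$

This function equals $f$ at all stations, and its degrees lie in $I_1=[\mu,\mu+2J]$. We may thus take

$$s=\sqrt{4\mu+1}\;\rho^{\mu+2J+1}y\le C\sqrt\mu\,2^{-\mu}.$$

Then $\sum'\sigma_n^2\to0$ and $\log\Lambda\le CJ^7$. The right side of (5.1) is at least $c\,2^JJ^{-5}\to\infty$. This proves III, q.e.d.

REMARK 3 — For boundary data on geographic grids, theorems (4.II) and (5.I) place the dividing line among the gauges for which $\Phi(\Phi(t))$ is the exponential of a power of $t$. The composition occurs because the decay of the spectrum is used twice. It limits the size of the almost invisible function, and it limits the degree of the signal which is mistaken for it.

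To conclude, collocation with the empirical covariance function converges for every potential under the conditions on the network given in theorem (4.I), although the potential never belongs to $H_C$. All results refer to exact data and to the exact covariance function. The exponents $A$, $100$ and $1/3$ have not been optimized, and the least amount of extra smoothness needed for convergence in $H_K$ is not determined here.
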